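# Notes on unimodal gumball machines

Claude

*Autonomous unpublished manuscript*

**Abstract**
Feige's gumball problem asks how $n$ independent non-negative integer valued random variables with mean one should be chosen so that their sum exceeds $n$ as often as possible. We solve it for unimodal variables, not necessarily identically distributed, provided the expected number of them that differ from 1 exceeds an absolute constant. The unique optimum gives every variable the masses $\frac35,\frac1{10},\frac1{10},\frac1{10},\frac1{10}$ on $0,1,2,3,4$. For real valued non-negative unimodal variables with means at most one, we show that Feige's constant $1/e$ becomes $1/2$ when the allowance above the mean is a large absolute constant. Any allowance greater than $1/8$ suffices once the sum is spread out enough, and $1/8$ is sharp. Both results rest on a strict mean–median inequality for infinitely divisible laws with a finite mean, no negative jumps and a non-zero, non-increasing Lévy density.

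## Introduction

Let $X_1,\dots,X_n$ be independent non-negative integer valued random variables with mean 1, and let $S$ be their sum. Think of $X_i$ as the output of a gumball machine, and say that we win if $S>n$. The problem of designing the best machines is due to Feige [3]. Elton [2] reduced it to two-valued machines and studied the identically distributed case.

The best machine pays $n+1$ gumballs with probability $1/(n+1)$ and otherwise nothing, so the chance of winning tends to $1-1/e$. This was proved in 2026 by Fu et al. [4] and by Nie and Wei [13], using work of Vlassis and Thomas [16]. Ling [12] then proved Samuels' conjecture, and Han and Nie [8] refined it. In particular, for real $X_i\ge0$ with means at most 1, the infimum of $P(S<ES+\delta)$ is $\min(\delta/(1+\delta),1/e)$. No fixed allowance $\delta$ gives more than $1/e$.

The optimal machine has a large gap in its range. In this note we forbid gaps by requiring each $X_i$ to be unimodal. For an integer valued variable this means that the mass function is first non-decreasing and then non-increasing. For a real valued variable it means that the distribution function is convex to the left of some point and concave to its right. We prove three results.

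- Among unimodal machines for which $\sum_iP(X_i\ne1)$ exceeds an absolute constant, the unique best choice is $n$ copies of the machine with masses $\frac35,\frac1{10},\frac1{10},\frac1{10},\frac1{10}$ on $0,\dots,4$. It wins with probability $\frac12-\frac{3+o(1)}{8\sqrt{\pi n}}$ (Theorem 3). For large $n$ this covers all machines with non-increasing mass functions.
- For real valued unimodal $X_i\ge0$ with means at most 1, we have $P(S<ES+\delta_0)>1/2$ with an absolute constant $\delta_0$. Any $\delta>1/8$, in particular Feige's $\delta=1$, will do when $E|S-ES|$ is large enough (Theorem 2).
- An infinitely divisible variable with a finite mean, no negative jumps and a non-zero, non-increasing Lévy density is below its mean with probability greater than $1/2$ (Theorem 1).

The sums here need not be unimodal, and they need not have a variance or be nearly normal. Theorem 1 is what excludes the non-normal designs. Since normal laws give exactly $1/2$, its proof can afford no loss near them.

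The closest earlier work that we know is by Alqasem, Aravinda, Marsiglietti and Melbourne [1], who proved the bound $1/e$ for discrete log-concave variables. Mean–median inequalities are classical for a single skewed density [6], for Bernoulli sums [10], and for convex functions of Gaussian vectors [11]. The effect of skewness on the median of a sum was studied under moment assumptions by Hall [7]. Our proof of Theorem 1 applies Stein's equation, in the zero-bias form of Goldstein and Reinert [5], to an extremal law.

The constants in Theorems 2 and 3 come from compactness, and we have no numerical values for them. We do not prove that $\delta_0=1$ works, or that $P(S>n)<1/2$ for every choice of unimodal machines.

Below, $c$ and $C$ denote positive constants that may change from line to line.

## Reduction to a one-parameter family

For $k\ge1$, let $M_k$ be the machine that pays each of $1,\dots,k$ with probability $\frac2{k(k+1)}$, and otherwise pays 0. Thus $M_1$ is the constant 1, and $M_4$ is the machine described above. The mean of $M_k$ is 1. Its variance and third central moment are
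$$v(k)=\tfrac23(k-1),\qquad \kappa(k)=\tfrac12(k-1)(k-2).$$
The following plays the part of Lemma 2 of [2].

**Lemma 1**. Every unimodal machine with mean 1 is a mixture of the $M_k$.

Proof: Let $p_j$ be its masses. The mean condition says $p_0=\sum_{j\ge2}(j-1)p_j$. If $p_j<p_{j+1}$ for some $j\ge1$, then unimodality gives $p_0\le\dots\le p_j<p_{j+1}$, which contradicts this equation. So $p_1\ge p_2\ge\cdots$. Give $M_k$ the weight $(p_k-p_{k+1})k(k+1)/2$. These weights sum to $\sum jp_j=1$ and reproduce every $p_j$. □

## The infinitely divisible case

Let $\mathcal D$ be the class of variables $Z$ with
$$\log Ee^{itZ}=-\tfrac12s^2t^2+\int_0^\infty(e^{itx}-1-itx)\,\nu(x)\,dx,$$
where $s\ge0$, the function $\nu\ge0$ is non-increasing, and $\int\min(x^2,x)\nu(x)\,dx<\infty$. Then $EZ=0$. We write $\nu(x)=\Pi((x,\infty))$ for a measure $\Pi$ on $(0,\infty)$. So the jumps are a superposition of uniform jumps on intervals $(0,b)$.

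**Lemma 2**. Let $s_j\ge0$, and let $\mu_j$ be measures with $s_j^2+\int\min(x^2,|x|)\,d\mu_j=1$. Suppose that $a_j\to0$ and that $\mu_j$ has no mass below $-a_j$. Suppose also that on $(a_j,\infty)$ it has a non-increasing density, or non-increasing masses on a lattice of mesh at most $a_j$. Then there are $Z\in\mathcal D$ and $d\ge0$, with $s^2+\int\min(x^2,x)\nu\,dx+d=1$, such that along a subsequence
$$-\tfrac12s_j^2t^2+\int(e^{itx}-1-itx)\,d\mu_j\to\log Ee^{it(Z-d)}\quad\text{for all }t,$$
$$\int_0^\infty\min(x^3,x)\,d\mu_j\to\int_0^\infty\min(x^3,x)\nu\,dx+d.$$

Proof: Take a weak limit of the probability measures $s_j^2\delta_0+\min(x^2,|x|)\mu_j$ on the compact space $[-1,\infty]$. Call its atoms at $0$ and $\infty$ respectively $s^2$ and $d$. On $(0,\infty)$ the monotonicity passes to the limit. The function $(e^{itx}-1-itx)/\min(x^2,|x|)$ extends continuously, with the values $-t^2/2$ at $0$ and $-it$ at $\infty$. The last assertion follows by integrating $\min(x_+,1)$. □

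**Lemma 3**. The distribution function of any $Z\in\mathcal D$ is log-concave.

Proof: A variable with an atom at 0 and a non-increasing density on $(0,\infty)$ has a convex quantile function. So a sum of independent such variables and a normal variable is a convex function of a vector with a log-concave density. Marginals of log-concave functions are log-concave [15], so the sum has a log-concave distribution function. By the Poisson limit theorem, every $Z\in\mathcal D$ is a weak limit of shifted sums of this kind. □

**Lemma 4**. Suppose that some $Z\in\mathcal D$ with $\nu\ne0$ has $P(Z<0)\le1/2$. Then there is such a $Z$ whose distribution function $F$ is differentiable at 0, with $p=F(0)>0$ and $f=F'(0)>0$, and which has the following properties. Put
$$\ell=p/f,\qquad G(y)=\int_0^y\big(F(-x)-p+fx\big)\,dx .$$

(a) $F(x)\le pe^{x/\ell}$ for all $x$, and $0\le G(y)\le fy^3/(6\ell)$ for $y\ge0$.

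(b) For $\Pi$-almost every $b$ we have $b\le\ell$, $G(b)=0$, and $G(y)\le f(b-y)^2/2$ on $[0,b]$.

(c) $Z$ has a finite variance $\sigma^2$, and $\ell\le3\sigma/2$.

Proof: Let $p$ be the infimum of $P(Z<0)$ over non-zero $Z\in\mathcal D$. We claim that it is attained with $\nu\ne0$. If $p=1/2$, this is the hypothesis. If $p<1/2$, rescale a minimizing sequence and apply Lemma 2. The limit has $P(Z<d)\le p$, so it is a minimizer and is not normal or zero.

Take such a minimizer. It has mean zero, so $F$ is positive somewhere on the left of 0. By Lemma 3, $F$ is continuous at 0 and has one-sided derivatives there, with $F'(0-)\ge F'(0+)>0$. For the moment let $f=F'(0+)$.

Increase $\Pi$ by $\eta\delta_b$. This adds to $Z$ an independent compound Poisson variable with Lévy measure $\eta1_{(0,b)}dx$, and subtracts its mean $\eta b^2/2$. So $P(Z<0)$ becomes
$$(1-\eta b)F(\eta b^2/2)+\eta\int_0^bF(-x)\,dx+o(\eta)=p+\eta G(b)+o(\eta).$$
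Hence $G\ge0$. Letting $b\to0$ gives $F'(0-)\le f$, so $F$ is differentiable at 0. The tangent to $\log F$ at 0 gives $F(x)\le pe^{x/\ell}$. The rest of (a) follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$.

Next let $A\subset(0,\infty)$ be compact, and let $F_\eta$ correspond to $\Pi-\eta\Pi|_A$. The concave functions $\log F_\eta$ converge to $\log F$ near 0. So their one-sided derivatives, at points tending to 0, converge to $f/p$. The same expansion therefore gives
$$p=F_\eta(0)+\eta\int_AG\,d\Pi+o(\eta).$$
Since $F_\eta(0)\ge p$, we get $G(b)=0$ for $\Pi$-almost every $b$. Such a $b$ minimizes $G$, and $G'(y)-fy$ is non-increasing. Hence $G'(b)=0$ and $G(y)\le f(b-y)^2/2$. Also $0\le F(-b)=p-fb$. This proves (b).

The jumps are now bounded, so $\sigma^2=s^2+\int\frac{b^3}3\,d\Pi$ is finite. We use the standard identity
$$E\,Zu(Z)=s^2Eu'(Z)+\int_0^\infty y\,E[u(Z+y)-u(Z)]\,\nu(y)\,dy,\tag{1}$$
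valid for Lipschitz $u$. (For exponentials it is obtained by differentiating the characteristic function.) Let $u$ approach the indicator of $(0,\infty)$. Using $G(b)=0$, we get
$$EZ_+=s^2f+\int\!\!\int_0^by\,(p-F(-y))\,dy\,d\Pi=s^2f+\int\Big(\frac{fb^3}3+\int_0^bG\Big)d\Pi .$$
By (a) and (b), $G(y)\le f\min(y,b-y)^2/2$ on $[0,b]$. So $\int_0^bG\le fb^3/24$, and $EZ_+\le\frac98f\sigma^2$. On the other hand, $G(\ell)\ge0$ gives
$$EZ_+=EZ_-\ge\int_0^\ell F(-y)\,dy\ge f\ell^2/2 .$$
This proves (c). □

Let $R(x)=\int_0^\infty e^{-xz-z^2/2}dz$ be the Mills ratio. For $\sigma>0$ put
$$u(x)=\frac{R(|x|/\sigma)}{2\sigma},\qquad \Omega(x)=\frac12+xu(x),\qquad\omega=\Omega' .$$
Up to a constant factor, $u$ is the bounded solution of Stein's equation for a half-line.

**Lemma 5**. We have $\sigma^2u'(x)=\Omega(x)-1_{x>0}$ for $x\ne0$. The function $\omega$ is an even probability density, convex and decreasing on $(0,\infty)$. Moreover
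$$|\omega'(x)|\le\frac{0.255}{x^2},\qquad\int_{-3\sigma/2}^{3\sigma/2}\omega<0.774 .$$

Proof: By scaling we may take $\sigma=1$. The first assertion follows from $R'=xR-1$. This equation also gives $\omega(x)=\frac12R''(|x|)=\frac12\int_0^\infty z^2e^{-|x|z-z^2/2}dz$, and $xR(x)\to1$ shows that the total mass is 1. Since $-z^2/2\le1-\sqrt2z$, for $x>0$ we have
$$|\omega'(x)|\le\frac{3e}{(x+\sqrt2)^4}\le\frac{3e}{32x^2},$$
and $3e/32<0.255$. The last integral equals $\frac32R(\frac32)=0.7737\ldots$ □

**Theorem 1**. If $Z\in\mathcal D$ and $\nu\ne0$, then $P(Z<0)>1/2$.

Proof: Suppose not, and take $Z$ as in Lemma 4. Define a probability density on $[0,b]$ by
$$q_b(y)=\frac4{3b}\Big(1-\frac yb\Big)^2\Big(2+\frac yb\Big),$$
and put $q_b=0$ elsewhere. It is convex on $[0,\infty)$, its mean is $4b/15$, and $q_b''(y)=8y/b^4$ on $(0,b)$.

The right side of (1) equals $\sigma^2Eu'(Z+J)$, where $J\ge0$ is independent of $Z$ and
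$$P(J>y)=\frac1{\sigma^2}\int\frac{b^4}8\,q_b(y)\,d\Pi(b),\qquad y\ge0 .$$
With the function $u$ of Lemma 5, the identity reads $E\,\Omega(Z)-\frac12=E\,\Omega(Z+J)-P(Z+J>0)$. Equivalently,
$$p-\tfrac12=P(Z\le0<Z+J)-E[\Omega(Z+J)-\Omega(Z)].\tag{2}$$

Let $F_1=\min(F,2p)$. The measure $d(F-F_1)$ has mass $1-2p$ and lives on $(0,\infty)$, where $\frac12\le\Omega\le1$. So it contributes at most $\frac12-p$ to the last expectation in (2). It follows that
$$\int b^4(A_b-B_b)\,d\Pi(b)\le0,\tag{3}$$
where
$$A_b=Eq_b(-Z),\qquad B_b=\int r(-z)\,dF_1(z),\qquad r=q_b*\omega .$$
We shall show that $A_b>B_b$ for every $b$ as in Lemma 4(b).

Two integrations by parts give $A_b=f-\int_0^bq_b''G$. Bound $G$ by Lemma 4(a) on $[0,2b/3]$ and by Lemma 4(b) on the rest. Since $b\le\ell$,
$$A_b\ge f\Big(1-\frac43\int_0^{2/3}t^4\,dt-4\int_{2/3}^1t(1-t)^2\,dt\Big)>0.927f .$$

For $B_b$, let $F_0$ be the distribution function of the measure with density $f$ on $[-\ell,\ell]$. Its total mass is $2p$, so
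$$B_b=f\int_{-\ell}^\ell r+\int_0^\infty r'(-z)(F_1-F_0)(z)\,dz+\int_0^\infty r'(y)(F-F_0)(-y)\,dy .\tag{4}$$
The density $\omega$ is even and unimodal, and $\ell\le3\sigma/2$. So the first term is at most $0.774f$.

In the second term, $0\le r'(-z)\le0.255/z^2$. By Lemma 4(a),
$$(F_1-F_0)(\ell x)\le p\,[\min(e^x,2)-\min(1+x,2)].$$
So this term is at most
$$0.255f\Big(\int_0^{\log2}\frac{e^x-1-x}{x^2}\,dx+\int_{\log2}^1\frac{1-x}{x^2}\,dx\Big)\le0.255f\,(0.392+0.077).$$

For the third term, put $G_0(y)=\int_0^y(F-F_0)(-x)\,dx$. This function equals $G$ on $[0,\ell]$ and is non-decreasing and bounded afterwards. Thus $G_0\ge0$, and the term equals $-\int_0^\infty r''G_0$. Taking account of the corner of $\omega$ at 0, for $y>0$ we have
$$-r''(y)=\int_0^\infty\omega''(t)\,[2q_b(y)-q_b(y+t)-q_b(y-t)]\,dt\le2q_b(y)\,|\omega'(y)| .$$
Indeed, the bracket is non-positive for $t<y$ by convexity, and is at most $2q_b(y)$ for $t>y$. So the third term is at most
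$$\int_0^b2q_b(y)\,\frac{0.255}{y^2}\,\frac{fy^3}{6\ell}\,dy\le0.255f\cdot\frac4{45}.$$

Adding the three bounds gives $B_b<0.917f$. This contradicts (3). □

Remark: Theorem 1 applies to every non-normal, non-degenerate self-decomposable law with a finite mean and no negative jumps. Some shape condition is necessary. A Poisson variable with mean just under 1 is below its mean with probability close to $1/e$.

## Sums with a large spread

In this section the $X_i$ are independent and not all constant. We treat two cases together.

- In the *real case*, each $X_i$ is non-negative and unimodal, with $EX_i\le1$.
- In the *lattice case*, each $X_i$ is one of the $M_k$.

Put $Y_i=X_i-EX_i$ and $W=\sum Y_i$. Then $Y_i\ge-1$ and $E|Y_i|\le2$. In the real case, Khinchine's theorem represents $X_i$ as a mixture of uniform laws having the mode as one endpoint. So the mode is at most $2EX_i\le2$.

Define the scale $N$, and then $\Theta$ and $\varepsilon$, by
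$$\sum_iE\min\Big(\frac{Y_i^2}{N^2},\frac{|Y_i|}N\Big)=1,\qquad\Theta=\sum_iE\Big[\min\Big(\frac{Y_i^3}{N^3},\frac{Y_i}N\Big);Y_i>0\Big],\qquad\varepsilon=\Theta+\frac1N .$$
Splitting each $Y_i$ according to whether $|Y_i|\le N$ shows that $E|W|\le3N$. Limits below refer to a sequence of such families, in which $n$ may vary.

**Lemma 6**. Suppose $N\to\infty$. If $\limsup P(W<0)\le1/2$, then $\Theta\to0$. If $\Theta\to0$, then $W/N$ converges to the standard normal law.

Proof: Fix $t$ and let $z_i=Ee^{itY_i/N}-1$. Then $|z_i|\le2|t|/N$ and $\sum|z_i|$ is bounded. So $Ee^{itW/N}=\exp(\sum z_i)+o(1)$. Apply Lemma 2 to the sum of the laws of the $Y_i/N$. Every subsequence has a further subsequence along which $W/N$ converges in law to some $Z-d$.

If $\nu\ne0$, then $P(Z<d)>1/2$ by Theorem 1. If $\nu=0$ and $d>0$, the same inequality is obvious. In either case $\liminf P(W<0)>1/2$ along this subsequence. The remaining case is $\nu=0$, $d=0$, $s=1$, and it occurs exactly when $\Theta\to0$ along the subsequence. □

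Put
$$\chi(y)=\int_0^y(1-e^{-x^2/2})\,dx=\frac{y^3}6+O(|y|^5).$$
This function is odd, and $\frac17\min(y^3,y)\le\chi(y)\le\frac16y^3$ for $y\ge0$. For $N\ge1$ we have $\sum E(Y_i)_-^3\le N^2$, and therefore
$$\sum_iE\chi(Y_i/N)\ge\frac\Theta7-\frac1{6N}.\tag{5}$$

The next lemma is a one-term Edgeworth expansion that needs no moments beyond the first.

**Lemma 7**. Suppose $N\to\infty$ and $\Theta\to0$. Let $\delta$ be any fixed number in the real case, and let $\delta=1/2$ in the lattice case. Then
$$\sqrt{2\pi}\,\Big(P(W<\delta)-\frac12\Big)=\frac\delta N+\sum_iE\chi(Y_i/N)+o(\varepsilon).$$

Proof: Let $\varphi_i$ and $\varphi$ be the characteristic functions of $Y_i$ and $W$. Write $t=x/N>0$, and assume $t\le\pi$ in the lattice case. Put $U=\min(N/2,1/(12\Theta))$, so that $\varepsilon\le1/U\le12\varepsilon$.

*The modulus.* Let $Y_i'$ be an independent copy of $Y_i$. Then $Y_i-Y_i'$ is symmetric and unimodal. In the real case this is a theorem of Hodges and Lehmann [9]. In the lattice case it holds because the mass function of $M_k$ is non-increasing for $k\ge2$. So $Y_i-Y_i'$ is a mixture of uniform laws on intervals $[-m,m]$, or on the integers in them.

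For each such law, the mean of $1-\cos(t\,\cdot)$ is at least $\min(1,t^2m^2)/15$. To see this, use $1-\cos z\ge2z^2/\pi^2$ if $mt\le\pi$; if $mt>\pi$, the characteristic function is at most $1/2$. Hence
$$|\varphi(t)|\le e^{-\Psi(t)/30},\qquad\Psi(t)=\sum_iE\min\big(1,t^2(Y_i-Y_i')^2\big).$$

Let $1/2\le x\le U$ and $a=1/(2t)$, so that $1\le a\le N$. We have $P(Y_i\le a)\ge1/2$ and $E[Y_i;Y_i>a]\le1$. Restricting to $Y_i,Y_i'\le a$ gives
$$\Psi(t)\ge t^2\sum_i\big(E[Y_i^2;Y_i\le a]-2E[Y_i;Y_i>a]\big)\ge t^2\big(N^2(1-2x\Theta)-8x^2N\Theta\big)\ge x^2/2 .$$
Since $\Psi$ is non-decreasing,
$$|\varphi(x/N)|\le e^{-\min(x,U)^2/60}\qquad(x\ge1/2).\tag{6}$$

*The argument.* Put $\theta_i=E(tY_i-\sin tY_i)$. Then $\sum|\theta_i|\le C(x+x^3)\varepsilon$. Also $|1-\varphi_i(t)|\le2t$, so
$$\arg\overline{\varphi_i(t)}=\theta_i\,(1+O(t))\qquad(t\le1/8).\tag{7}$$
Let $H(x)=\operatorname{Im}\big(e^{it\delta}\overline{\varphi(t)}\big)$. We obtain
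$$|H(x)|\le C(x+x^3)\,\varepsilon\,|\varphi(t)|,$$
a bound which is trivial for $t>1/8$. For fixed $x$, Lemma 6 and (7) give
$$H(x)=e^{-x^2/2}\Big(\delta t+\sum_i\theta_i\Big)+o(\varepsilon).$$

*Inversion.* Fix $K\ge1$ and put $T=KU/N$. Let $\xi$ be an independent symmetric variable with $E|\xi|<\infty$, whose characteristic function $j$ vanishes outside $[-1,1]$. Then
$$P(W+\xi/T<\delta)=\frac12+\frac1\pi\int_0^{KU}j\Big(\frac x{KU}\Big)H(x)\,\frac{dx}x .$$
By Esseen's inequality [14, Chapter III], $W$ lies in any given interval of length $1/T$ with probability at most $\frac CT\int_0^T|\varphi|$. By (6), this is at most $C\varepsilon/K+o(\varepsilon)$. So deleting $\xi/T$ from the left side causes an error of at most this order.

In the lattice case, if $T>\pi$, we use instead the exact formula
$$P(W\le0)=\frac12+\frac1\pi\int_0^\pi\operatorname{Im}\big(e^{it/2}\overline{\varphi(t)}\big)\frac{dt}{2\sin(t/2)} .\tag{8}$$

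In both formulas, $H(x)\,dx/x$ is multiplied by a bounded weight that tends to 1 for fixed $x$. The range $x>U$ contributes $o(\varepsilon)$, by (6). On the rest, divide by $\varepsilon$ and use dominated convergence. Finally,
$$\frac1\pi\int_0^\infty e^{-x^2/2}(xy-\sin xy)\,\frac{dx}x=\frac{\chi(y)}{\sqrt{2\pi}} .$$
This proves the expansion with error at most $C\varepsilon/K+o(\varepsilon)$, and $K$ is arbitrary. □

## The case of real valued unimodal variables

**Lemma 8**. Let $Y\ge-1$ be unimodal with mean zero, and let $A\ge1$. Then
$$E[Y^3;Y\le A]\ge-\tfrac34E[Y^2;Y\le A]-4A\,E[Y;Y>A].$$

Proof: First let $Z\ge-1$ be bounded and unimodal, with mean zero and mode $a\ge-1$. By Khinchine's theorem, $Z$ is uniform between $a$ and a random point $V\ge-1$. Put $w=a+V$, so that $Ew=0$. Averaging over the interval gives
$$4EZ^3+3EZ^2=E[w^3+(1-2a)w^2]+a^2 .$$
Take expectations in $(w+1-a)(w-a/2)^2\ge0$. This shows that the expectation on the right is at least $-(1-a)a^2/4\ge-a^2/2$. Hence $EZ^3\ge-\frac34EZ^2$.

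Now let $Y'$ have the law of $Y$ given $Y\le A$. Its mean is $-m$, where $0\le m\le1$ and $mP(Y\le A)=E[Y;Y>A]$. Its variance is at most $A$. Apply the first part to $Z=Y'+m$:
$$EY'^3=EZ^3-3mEZ^2-m^3\ge-\tfrac34EY'^2-4Am .$$
Multiply by $P(Y\le A)$. □

**Theorem 2**. Let $X_1,\dots,X_n$ be independent, non-negative and unimodal, with $EX_i\le1$, and let $S=\sum X_i$.

(a) For every $\delta>1/8$ there is a constant $C(\delta)$ such that $P(S<ES+\delta)>1/2$ whenever $E|S-ES|\ge C(\delta)$. This fails for every $\delta<1/8$.

(b) There is an absolute constant $\delta_0$ such that always $P(S<ES+\delta_0)>1/2$.

In neither statement can $1/2$ be increased.

Proof: If no $C(\delta)$ exists, there is a sequence with $E|W|\to\infty$ and $P(W<\delta)\le1/2$. Then $N\to\infty$, and $\Theta\to0$ by Lemma 6.

Split $\sum E\chi(Y_i/N)$ at $Y_i=5$, and put $m=\sum E[Y_i;Y_i>5]$. By Lemma 8, the lower part is at least
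$$-\frac1{8N}-\frac{10m}{3N^3}-o\Big(\frac1N\Big).$$
The upper part is at least $25m/(7N^3)$. Since $25/7>10/3$, Lemma 7 and (5) give
$$\sqrt{2\pi}\Big(P(W<\delta)-\frac12\Big)\ge\max\Big(\frac{\delta-1/8}N,\ \frac\Theta7-\frac1{6N}\Big)-o(\varepsilon).$$
The maximum is at least a positive multiple of $\varepsilon$, so we have a contradiction.

For sharpness, take identically distributed $X_i=1+Y_i$. Let $Y_i$ be uniform on $[-1,h]$ with probability $2h/(1+h)$, and equal to $h$ otherwise. By Lemma 7,
$$N\sqrt{2\pi}\Big(P(W<\delta)-\frac12\Big)\to\delta+\frac{EY_1^3}{6EY_1^2}\qquad(n\to\infty).$$
The last fraction tends to $-1/8$ as $h\to0$.

For (b), take $\delta_0=\max(1,C(1))$. If $E|W|\ge C(1)$, use (a). Otherwise $P(W\ge\delta_0)\le E|W|/(2\delta_0)<1/2$. The last assertion follows from the central limit theorem. □

## The optimal machine

For $\mathbf k=(k_1,\dots,k_n)$, let $P(\mathbf k)=P(S\le n)$ when $X_i$ is the machine $M_{k_i}$. Let $L_n=P(4,\dots,4)$. By Lemma 7,
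$$L_n=\frac12+\frac{3+o(1)}{8\sqrt{\pi n}} .\tag{9}$$

**Lemma 9**. Let $n\to\infty$. Suppose that at most one $k_i$ equals 1 and that $P(\mathbf k)\le L_n+n^{-2}$. Then $\sum(k_i-4)^2=o(n)$.

Proof: Each non-constant $Y_i$ equals $-1$ with probability at least $1/3$, so $N^2\ge(n-1)/3$. By Lemma 6, $\Theta\to0$. Then Lemma 7, (5) and (9) give $\Theta=O(n^{-1/2})$.

Put $\hat k_i=\min(k_i,N)$. The $i$th term in the definition of $N$ is at most $2\hat k_i/N^2$. For $k_i\ge2$, the $i$th term of $\Theta$ is at least $c\hat k_i^2/N^3$. By the Cauchy–Schwarz inequality,
$$\frac{N^4}{4n}\le\sum\hat k_i^2\le C\Theta N^3+1 .$$
Hence $N$ and $1/\varepsilon$ are both of order $\sqrt n$, and $\sum\hat k_i^2=O(n)$.

Fix $0<\eta<1$ and let $I=\{i:k_i\le\eta N\}$. Only boundedly many indices lie outside $I$. Let $y+1$ be the average of the $k_i$ over $I$, and put $D=\sum_I(k_i-1-y)^2$. Then
$$N^2\sim\sum_Iv(k_i)\sim\tfrac23ny,\qquad\sum_I\kappa(k_i)=\tfrac12|I|\,y(y-1)+\tfrac12D .$$
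In particular $y$ stays between two positive constants.

For $i\in I$ we have $E\chi(Y_i/N)=(\kappa(k_i)+O(\eta^2k_i^2))/(6N^3)$. For $i\notin I$ and large $n$ we have $E\chi(Y_i/N)\ge c\hat k_i^2/N^3$. So Lemma 7 gives, with $c$ and $C$ independent of $\eta$,
$$\sqrt{2\pi n}\Big(P(\mathbf k)-\frac12\Big)\ge\frac{\sqrt{3/2}}8\cdot\frac{y+3}{\sqrt y}+\frac cn\Big(D+\sum_{i\notin I}\hat k_i^2\Big)-C\eta^2-o(1).$$
Now
$$\frac{y+3}{\sqrt y}=2\sqrt3+\frac{(\sqrt y-\sqrt3)^2}{\sqrt y},$$
and the value $2\sqrt3$ corresponds exactly to (9). Therefore $\sum(\hat k_i-4)^2\le(C\eta^2+o(1))n$. Since $\eta$ is arbitrary, this sum is $o(n)$. In particular $\hat k_i<N$ for large $n$, so $\hat k_i=k_i$. □

**Lemma 10**. Suppose $\sum(k_i-4)^2=o(n)$. Uniformly over the $i$ with $k_i\ne4$, changing $k_i$ to 4 lowers $P(\mathbf k)$ by
$$(1+o(1))\,\frac{(k_i-4)^2}{12\sqrt{2\pi}\,(2n)^{3/2}} .$$

Proof: Write $k=k_i$, and note that $k=o(\sqrt n)$. Let $\psi_k$ be the characteristic function of $M_k-1$, and let $\varphi$ be that of the centered sum of the other machines. By (8), the decrease equals
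$$\frac1\pi\int_0^\pi\operatorname{Im}\Big(e^{it/2}\,\overline{\varphi}\;\overline{(\psi_k-\psi_4)}\Big)\frac{dt}{2\sin(t/2)} .$$
Put $\Delta v=v(k)-2$ and $\Delta\kappa=\kappa(k)-3$. Then
$$\overline{\psi_k-\psi_4}=-\tfrac12\Delta v\,t^2+\tfrac i6\Delta\kappa\,t^3+O(k^3t^4).$$
The real part of this difference is $O(kt^2)$, and its imaginary part is $O(k^2t^3)$.

Let $t=x/\sqrt{2n}$. The other machines have total variance $\sim2n$ and total third central moment $\sim3n$. Their fifth absolute moments sum to $o(n^2)$. So for fixed $x$ we have $|\varphi|\to e^{-x^2/2}$. By (7), the argument of $e^{it/2}\overline\varphi$ is $t(\frac12+\frac{x^2}4)+o(t)$. The imaginary part in the integral is therefore
$$t^3e^{-x^2/2}\Big[\frac{\Delta\kappa}6-\Delta v\Big(\frac14+\frac{x^2}8\Big)+o(k^2)\Big].$$

At least half of the machines are $M_4$, so $|\varphi|\le e^{-cx^2}$ for $t\le\pi$. Using (7) again, the same imaginary part is at most $Ck^2t^3(1+x^2)e^{-cx^2}$ in absolute value. By dominated convergence, the decrease is
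$$\frac1{\sqrt{2\pi}\,(2n)^{3/2}}\Big[\frac{\Delta\kappa}6-\frac{5\Delta v}8+o(k^2)\Big].$$
Finally, $\Delta\kappa/6-5\Delta v/8=(k-4)^2/12$, and $k^2\le25(k-4)^2$ for $k\ne4$. □

**Theorem 3**. There is an absolute constant $\Lambda_0$ with the following property. Let $X_1,\dots,X_n$ be independent unimodal non-negative integer valued variables with mean 1, and suppose $\sum_iP(X_i\ne1)\ge\Lambda_0$. Then
$$P(S>n)\le1-L_n=\frac12-\frac{3+o(1)}{8\sqrt{\pi n}},$$
with equality if and only if every $X_i$ has the law $M_4$. In particular, this holds for all machines with mean 1 and non-increasing mass functions when $n\ge2\Lambda_0$.

Proof: We first claim that there is an $n_0$ such that
$$P(\mathbf k)\ge L_n+n^{-2}\tag{10}$$
whenever $n\ge n_0$, $\mathbf k\ne(4,\dots,4)$, and at most one $k_i$ equals 1. Otherwise Lemma 9 applies to a sequence of counterexamples. Changing their entries to 4 one at a time then contradicts Lemma 10.

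Taking one entry 1 and all the others 4 shows that $L_{n-1}\ge L_n+n^{-2}$ for $n\ge n_0$. Constant machines can be deleted without changing $P(\mathbf k)$. So if $\mathbf k$ has $m\ge n_0$ non-constant machines, then $P(\mathbf k)\ge L_m\ge L_n$, and (10) holds unless all its entries are 4.

By Lemma 1, $P(S\le n)=EP(\mathbf K)$ for a random vector $\mathbf K$ with independent entries. Let $m$ be the number of entries greater than 1. Its mean $\Lambda$ satisfies $\Lambda_0\le\Lambda\le n$. For $\Lambda_0\ge2n_0$, Chernoff's bound gives
$$\rho:=P(m<n_0)\le e^{-\Lambda/8}.$$
Off this event $P(\mathbf K)\ge L_n$, and on it we lose at most $\rho$. We take $\Lambda_0$ large and consider two cases.

Suppose $n\ge8\Lambda$. With probability at least $1/3$ we have $n_0\le m\le2\Lambda$. In that event $P(\mathbf K)-L_n\ge c/\sqrt\Lambda$, by (9). This gain exceeds $\rho$, so $P(S\le n)>L_n$.

Suppose $n<8\Lambda$. Let $w$ be the probability that some entry of $\mathbf K$ differs from 4. If $w=0$, all the machines are $M_4$. Otherwise (10) gives
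$$P(S\le n)-L_n\ge n^{-2}(w-\rho)-\rho .$$
If $w\ge1/2$, this is positive because $\rho\le e^{-n/64}$. If $0<w<1/2$, then $\sum P(K_i\ne4)\le-\log(1-w)\le2w<1$. The event $m<n_0$ requires at least $n/2$ entries equal to 1, so $\rho\le2w/\lceil n/2\rceil!$. Again the right side is positive.

For the last assertion, a non-increasing mass function has $P(X_i=1)\le1/2$. □

Remark: Some largeness assumption is needed in Theorem 3. For $n=3$, three copies of $M_4$ win with probability $0.405$, while three copies of $M_5$ win with probability $0.410\ldots$
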